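# Exact Subspace Clustering via k-Factorization: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

k-Factorization Subspace Clustering (k-FSC) reads clusters from a group-sparse factorization of the data matrix. Its main guarantee (Fan, KDD 2021, Theorem 1) asserts that every optimal factorization clusters noiseless data correctly, however much the subspace dimension is overestimated. This paper shows that the assertion is false, so it has no proof at full strength. It fails for every number $k\ge2$ of subspaces, every dimension $d\ge 2$ and every block width $\hat d\ge d$, even for independent subspaces and equal cluster sizes. For $d=1$ it is true, and we prove it in one paragraph. For general $d$ we prove the original conclusion, for all $\hat d\ge d$, for normalized data satisfying one explicit inequality. The counterexample and the corrected theorem rest on the same use of the arithmetic–geometric mean inequality.

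**Keywords:** Subspace clustering; Matrix factorization; Group sparsity; Exact recovery

## 1 Introduction

Given points on several unknown linear subspaces, subspace clustering asks which points share a subspace. Sparse subspace clustering [7] expresses each point through the others and then partitions a graph. Fan's k-FSC [8] needs no graph. It learns a dictionary with $k$ blocks, penalizes the coefficients block by block, and labels each point by the block it uses.

For a fixed dictionary, such penalties are well understood. For instance, [5, 6] give conditions under which they select the right blocks. When the dictionary is learned, one must also exclude every competing dictionary. Theorem 1 of [8] claims to do so without any condition on the angles between the subspaces or on the balance of the clusters.

That claim cannot be proved as stated. This paper determines when it holds and gives short proofs of what can be retained.

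**(1)** The claim is refuted for all $k,d\ge2$ and $\hat d\ge d$, by data for which optimal solutions exist and all of them are wrong.

**(2)** The failure is shown to survive perturbation. It therefore occurs for data in general position, whose labels are uniquely determined.

**(3)** The claim is proved with its original hypotheses for $d=1$. Since $k=1$ is trivial, this settles every triple $(k,d,\hat d)$.

**(4)** A corrected theorem is proved for all $d$ and $\hat d\ge d$. It needs an additional hypothesis, which holds with high probability for large balanced samples from random subspaces of a high-dimensional space.

Section 2 states the model and the counterexample. Section 3 gives the valid guarantees, and Section 4 treats random and unbalanced data. Section 5 credits earlier work, and Section 6 concludes. The appendices contain all proofs and rely on no result of [8].

## 2 The k-Factorization Model and a Counterexample

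We write $[k]=\{1,\dots,k\}$. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The Moore–Penrose inverse of $M$ is $M^\dagger$, and $e_r$ is a standard basis vector.

**Assumption 1.** The matrix $X=[x_1,\dots,x_n]\in\mathbb R^{m\times n}$ comes with a partition $I_1,\dots,I_k$ of $[n]$ and distinct $d$-dimensional subspaces $\mathcal S_1,\dots,\mathcal S_k$, where $d<\min\{m,|I_l|\}$ for all $l$. For $i\in I_l$ we have $x_i=U_lz_i$, where $U_l$ is an orthonormal basis of $\mathcal S_l$ and no entry of $z_i$ is zero.

These are the hypotheses of [8, Theorem 1]. Fix $\hat d\ge d$. A dictionary is a matrix $D=[D_1,\dots,D_k]$ with blocks $D_j\in\mathbb R^{m\times\hat d}$. Let $\mathbb S_D$ be the set of dictionaries whose columns have norm at most one, and let
$$
\mathbb S_D^+=\{D\in\mathbb S_D:\ \|D_l^\dagger D_j\|_2<1\text{ for all }l\ne j\}.
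$$
For $C\in\mathbb R^{k\hat d\times n}$, let $c_{ij}\in\mathbb R^{\hat d}$ be the part of column $i$ that multiplies $D_j$. Problem (5) of [8], with its objective divided by $n$, is
$$
\underset{D\in\mathbb S_D^+,\ C}{\text{minimize}}\quad F(C)=\frac1n\sum_{i=1}^n\sum_{j=1}^k\|c_{ij}\|\qquad\text{subject to } DC=X. \tag{1}
$$
Point $i$ receives label $j$ when $c_{ij}\ne0$. Thus $C$ *clusters correctly* if there is a permutation $\pi$ of $[k]$ such that, for $i\in I_l$, we have $c_{ij}\neq0$ exactly when $j=\pi(l)$.

**Claim** ([8, Theorem 1]). *Under Assumption 1, every optimal solution of (1) clusters correctly.*

### 2.1 The counterexample

Let $k,d\ge2$ and $0<t<1$. Let $G$ be the $d\times d$ matrix with $1$ on the diagonal and $t$ elsewhere. It is positive definite. Put
$$
A=\operatorname{diag}(G,\dots,G)=[a_1,\dots,a_{kd}],\qquad X_0=[A,-A].
$$
We regard a partition of $[kd]$ as a partition of the data by keeping $a_r$ and $-a_r$ together. Let $\mathcal P$ be the partition given by the diagonal blocks of $A$.

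For the true labels, take any *other* partition $T_1,\dots,T_k$ into sets of size $d$, and let $\mathcal S_l=\operatorname{span}\{a_r:r\in T_l\}$. Since $A$ is invertible, these subspaces are independent and each contains exactly $2d$ data points. In a generic orthonormal basis of $\mathcal S_l$, none of these points has a zero coordinate. Hence Assumption 1 holds.

**Theorem 1.** *For $X=X_0$ and every $\hat d\ge d$, problem (1) has an optimal solution, and every optimal solution yields the partition $\mathcal P$. In particular, the Claim is false.*

For example, take $k=d=\hat d=2$, $t=24/25$, $\mathcal S_1=\operatorname{span}\{a_1,a_3\}$ and $\mathcal S_2=\operatorname{span}\{a_2,a_4\}$. With
$$
A=\frac1{25}\begin{bmatrix}25&24&0&0\\24&25&0&0\\0&0&25&24\\0&0&24&25\end{bmatrix},\qquad
D=\frac15\begin{bmatrix}4&3&0&0\\3&4&0&0\\0&0&4&3\\0&0&3&4\end{bmatrix},
$$
the pair $(D,C)$ with $C=[D,-D]$ is optimal. It puts $a_1$ with $a_2$ and $a_3$ with $a_4$.

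### 2.2 Data in general position

The matrix $X_0$ fits several unions of subspaces. The next theorem shows that this ambiguity is not the cause of the failure.

**Theorem 2.** *For every $\hat d\ge d$ there is $\delta>0$ such that the following hold whenever $\|X-X_0\|_F<\delta$.*

*(a) If a feasible pair for (1) has objective within $\delta$ of the infimum, then each column of $C$ has a unique block of largest norm, and these blocks yield $\mathcal P$. In particular, $C$ does not yield $T_1,\dots,T_k$.*

*(b) If $\hat d=d$, then (1) has an optimal solution.*

Move each column of $X_0$ slightly within its own subspace, keeping its norm, so that any $d$ points of a cluster are linearly independent. Any $d+1$ points not all in one cluster are then independent. So the $\mathcal S_l$ are the only $d$-dimensional subspaces containing more than $d$ points, and the labels are uniquely determined.

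All columns have the same norm, which can be scaled to one. By Theorem 2 with $\hat d=d$, the Claim fails for unit-norm data in general position, with independent subspaces and equal cluster sizes.

## 3 Guarantees for k-FSC

For lines, no further hypothesis is needed.

**Theorem 3.** *Suppose Assumption 1 holds with $d=1$. For every $\hat d\ge1$, problem (1) has an optimal solution, and every optimal solution clusters correctly.*

For general $d$ we take columns of unit norm, as produced by the first step of the k-FSC algorithm [8, Algorithm 4]. Define
$$
\varepsilon=\frac{kd}{n}\|X\|_2^2-1,\qquad
\sigma=\min_{l\in[k]}\ \min_{\substack{u,v\in\mathcal S_l\\ \|u\|=\|v\|=1}}\ \frac1n\sum_{i\in I_l}\min\{(u^\top x_i)^2,(v^\top x_i)^2\}.
$$

Since $\operatorname{rank}X\le kd$ and $\|X\|_F^2=n$, we have $\varepsilon\ge0$. It is zero for orthogonal subspaces carrying isotropic clusters of equal size.

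Also $0\le\sigma\le\min_l|I_l|/n\le1/k$. We have $\sigma>0$ exactly when no cluster is covered by two proper subspaces of its $\mathcal S_l$. It suffices that each cluster has at least $2d-1$ points in general position.

**Theorem 4.** *Suppose Assumption 1 holds, the columns of $X$ have unit norm, and*
$$
d\,\varepsilon<\sigma^3. \tag{2}
$$
*For every $\hat d\ge d$, problem (1) has an optimal solution, and every optimal solution clusters correctly. The same is true with $\mathbb S_D$ in place of $\mathbb S_D^+$.*

Condition (2) involves only the data, so the block width may still be arbitrarily large. The proof shows that in any low-cost factorization, each subspace is strongly correlated with exactly one block. Projecting that block onto the subspace then lowers the cost, unless the points already use only that block.

Condition (2) is restrictive. In particular, it forces the subspaces to be nearly orthogonal, and we do not claim that it is necessary. Theorem 2 shows that $\sigma>0$ alone is not enough.

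## 4 Extensions

### 4.1 Random data

**Proposition 1.** *Fix $k$ and $d$. Draw $k$ subspaces of dimension $d$ in $\mathbb R^m$ independently and uniformly. Draw $n_0$ points independently and uniformly from the unit sphere of each. Then (2) holds with probability tending to one as $m,n_0\to\infty$.*

### 4.2 Unbalanced data

Orthogonality of the subspaces does not by itself rescue the Claim. The objective may prefer to spend two blocks on one heavy cluster.

**Proposition 2.** *Let $k=d=2$ and $m=4$. Let the first cluster consist of four copies of each of $\pm2e_1,\pm2e_2$, and the second of $\pm e_3,\pm e_4$. For every $\hat d\ge2$, problem (1) has an optimal solution, and every optimal solution splits the first cluster.*

## 5 Connection with Previous Work

The model and the Claim are due to Fan [8]. We know of no other proof or earlier correction of the Claim. The argument in [8] has two gaps. Its Lemma 1 assumes that each point lies in the range of a single block, which the constraint $DC=X$ does not guarantee. Its Lemma 2 replaces dictionary columns to lower the cost of one point, without accounting for the other points that use those columns. In the example of Section 2.1, each optimal block serves points from both subspaces.

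The closest negative result we know is that of Wang, Wu and Yu [12]. They show that the generating dictionary need not be a global minimizer in $\ell_1$ dictionary learning. Gribonval and Schnass [9] give conditions for local optimality in that problem. Suo et al. [10] analyze group-structured dictionary learning with labeled data.

Three ingredients used here are known.

- The pseudoinverse comparison (7) is the exact recovery argument of Tropp [11], in the block form of [5]. It also appears in [8, Lemma 1]. We apply it after projecting the dictionary, which guarantees that each point lies in the range of one block.
- The number $n\sigma$ is the squared phase retrieval stability constant of Balan and Wang [1], minimized over the clusters. It is closely related to the strong complement property of [2].
- Lemma 1 below is the rotation procedure of Bendel and Mickey [3]; see also [4].

## 6 Conclusion

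The exact clustering guarantee of k-FSC holds under its original hypotheses precisely when $k=1$ or $d=1$. In all other cases an additional hypothesis is required, and (2) is a sufficient one that allows every block width. These results concern global minimizers of the noiseless model. They do not address the convergence analysis or the experiments of [8]. A necessary and sufficient condition on the data remains open.

## A Normalization and Two Lemmas

The substitution $(D,C)\mapsto(\alpha D,C/\alpha)$ with $\alpha>0$ preserves $DC$, the support of $C$ and every $D_l^\dagger D_j$. It multiplies $F$ by a constant. **In all proofs we therefore take the column bound in $\mathbb S_D$ to be $\sqrt{d/\hat d}$.** Then $\|D_j\|_F^2\le d$ for every block. We write $s_i=\sum_j\|c_{ij}\|$, so that $F(C)=\frac1n\sum_i s_i$.

**Lemma 1.** *If $B$ has $d$ columns and $\|B\|_F^2=d$, there is $Q\in\mathbb R^{d\times\hat d}$ with $QQ^\top=I$ such that every column of $BQ$ has squared norm $d/\hat d$.*

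*Proof.* Pad $B$ with zero columns to width $\hat d$. The mean squared column norm is $d/\hat d$. If the norms are not all equal, pick one column above the mean and one below, and multiply this pair on the right by a plane rotation. A quarter turn exchanges their norms, so some smaller angle puts one of them at the mean. Repeat at most $\hat d-1$ times. Let $Q$ be the first $d$ rows of the product of the rotations. ∎

**Lemma 2.** *Let $DC=X$, and let $Y=[y_1,\dots,y_n]$ satisfy $y_i^\top x_i=1$ for all $i$. Put $g_i=\|D^\top y_i\|^2-\max_j\|D_j^\top y_i\|^2$. Then*
$$
0\le\frac1n\sum_i g_i\le 2F(C)-3+\frac1n\|Y\|_2^2\,\|D\|_F^2. \tag{3}
$$
*If the right side is zero, then for each $i$ there is $j$ such that $\|D_j^\top y_i\|=\|c_{ij}\|=1$, while $D_h^\top y_i=0$ and $c_{ih}=0$ for all $h\ne j$.*

*Proof.* Let $b_i=\max_j\|D_j^\top y_i\|$. We have
$$
1=\sum_j(D_j^\top y_i)^\top c_{ij}\le b_is_i, \tag{4}
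$$
so $b_i^2+s_i+s_i\ge3$ by the arithmetic–geometric mean inequality. Hence $0\le g_i\le 2s_i-3+\|D^\top y_i\|^2$. Averaging and using $\|D^\top Y\|_F\le\|Y\|_2\|D\|_F$ gives (3).

If the right side of (3) is zero, then $g_i=0$ and $b_i=s_i=1$ for all $i$. So only one block $j$ has $D_j^\top y_i\ne0$. The equality in (4) then gives $\|c_{ij}\|\ge1=s_i$, and the other coefficient blocks vanish. ∎

## B Proof for Theorem 1

Since $\|G^{1/2}\|_F^2=\operatorname{tr}G=d$, Lemma 1 applies to $G^{1/2}$. With the resulting $Q$, put
$$
D^\circ=\operatorname{diag}(G^{1/2}Q,\dots,G^{1/2}Q),\qquad
K=(D^\circ)^\top,\qquad C^\circ=[K,-K].
$$
Then $D^\circ C^\circ=X_0$. The blocks of $D^\circ$ have orthogonal ranges, so $D^\circ\in\mathbb S_D^+$. Each column of $C^\circ$ has one nonzero block, whose norm is one because $G$ has unit diagonal. Thus $F(C^\circ)=1$.

Now let $D\in\mathbb S_D$ and $DC=X_0$. Apply Lemma 2 with $Y=[I,-I]$. Since $\|Y\|_2^2=2$ and $n=2kd$,
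$$
0\le 2F(C)-3+\frac{\|D\|_F^2}{kd}\le 2F(C)-2.
$$
So the minimum is $1$, over both $\mathbb S_D$ and $\mathbb S_D^+$.

At any minimizer, $\|D\|_F^2=kd$ and the equality case of Lemma 2 applies. Therefore row $r$ of $D$ is supported in a single block $\pi(r)$, and the points $\pm a_r$ use exactly that block.

If $\pi(r')\ne\pi(r)$, then row $r'$ of $D$ and column $r$ of $C$ have disjoint supports, so $A_{r'r}=0$. As $G$ has no zero entry, $\pi$ is constant on each of the $k$ parts of $\mathcal P$. No block of $D$ is zero, because $\|D\|_F^2=kd$. Hence $\pi$ takes all $k$ values, and the resulting partition is $\mathcal P$. ∎

## C Proof for Theorem 2

The matrix $D^\circ$ has full row rank. So $(D^\circ,\ C^\circ+(D^\circ)^\dagger(X-X_0))$ is feasible for (1), and its objective tends to $1$ as $X\to X_0$.

Consider any sequence with
$$
X^\nu\to X_0,\qquad D^\nu\in\mathbb S_D,\qquad D^\nu C^\nu=X^\nu,\qquad \limsup_\nu F(C^\nu)\le1.
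$$
It is bounded, and each limit point $(D,C)$ is a minimizer over $\mathbb S_D$ for $X_0$. It therefore has the form found in Appendix B.

(a) If no $\delta$ worked, the violating pairs for $\delta=1/\nu$ would form such a sequence. In a limit point, each column of $C$ has one block of norm one and all others zero, and these blocks yield $\mathcal P$. Along a subsequence converging to this point, the same blocks are eventually the unique largest ones. This is a contradiction.

(b) For each $X$, the minimum over $\mathbb S_D$ is attained, since sublevel sets are compact. It suffices to show that the minimizing dictionaries lie in $\mathbb S_D^+$ when $X$ is near $X_0$.

Otherwise, there is a sequence as above with $D^\nu\notin\mathbb S_D^+$ for all $\nu$. A limit $D$ is square, and it is invertible because $DC=X_0$. Its blocks thus have full column rank. They occupy disjoint sets of rows, so $D_l^\dagger D_j=0$ for $l\ne j$. The pseudoinverse is continuous at matrices of full column rank. Hence $D^\nu\in\mathbb S_D^+$ eventually along a subsequence, a contradiction. ∎

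## D Proof for Theorem 3

Let the unit vector $u_l$ span $\mathcal S_l$. Since $\|D_j\|_F\le1$, every feasible pair satisfies, for $i\in I_l$,
$$
\|x_i\|=|u_l^\top x_i|\le\sum_j\|D_j^\top u_l\|\,\|c_{ij}\|\le s_i.
$$
Let $q=\hat d^{-1/2}(1,\dots,1)^\top$. The blocks $D_l=u_lq^\top$ allow $s_i=\|x_i\|$ for all $i$, and they satisfy $\|D_l^\dagger D_j\|_2=|u_l^\top u_j|<1$ for $l\ne j$. So an optimum exists, and every optimum has equality throughout the display. Then $c_{ij}\ne0$ with $i\in I_l$ forces $\|D_j^\top u_l\|=1\ge\|D_j\|_F$, so the range of $D_j$ is $\mathcal S_l$. Thus no block serves two lines. Each of the $k$ lines uses at least one of the $k$ blocks, so each uses exactly one. ∎

## E Proof for Theorem 4

Let $\Pi_l$ be the orthogonal projector onto $\mathcal S_l$, and let $\eta=\sqrt{\varepsilon/\sigma}$. By (2), $\sqrt d\,\eta<\sigma\le1$ and $\varepsilon<1/k$.

Call $(D,C)$ *good* if $D\in\mathbb S_D$, $DC=X$ and $F(C)\le1$. Lemma 1 gives a good *reference pair*: take $D_l=U_lQ_l$, and represent each $x_i$ with $i\in I_l$ by $Q_l^\top z_i$ in block $l$. The good pairs form a compact set, so $F$ attains its minimum over $\mathbb S_D$. Let $(D,C)$ be any good pair.

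**Step 1: each subspace selects one block.** Lemma 2 with $Y=X$ gives
$$
0\le\frac1n\sum_ig_i\le(1+\varepsilon)\frac{\|D\|_F^2}{kd}-1\le\varepsilon. \tag{5}
$$
Suppose that $\|\Pi_lD_j\|_2$ and $\|\Pi_lD_h\|_2$ both exceed $\eta$ for some $j\ne h$. Let $u,v\in\mathcal S_l$ be leading left singular vectors of these two matrices. For $i\in I_l$ we have $\|D_j^\top x_i\|\ge\|\Pi_lD_j\|_2\,|u^\top x_i|$, and likewise for $h$ and $v$. Since
$$
g_i\ge\min\{\|D_j^\top x_i\|^2,\|D_h^\top x_i\|^2\},
$$
we get $\frac1n\sum_ig_i>\eta^2\sigma=\varepsilon$, contradicting (5).

On the other hand, every unit vector $u\in\mathcal S_l$ satisfies
$$
\sigma\le\frac1n\sum_{i\in I_l}(u^\top x_i)^2\le\frac1n\sum_{i\in I_l}|u^\top x_i|\le F(C)\max_j\|D_j^\top u\|\le\max_j\|D_j^\top u\|.
$$
As $\sigma>\eta$, there is consequently a unique block $\pi(l)$ such that
$$
\|D_{\pi(l)}^\top u\|\ge\sigma\ \text{ for all unit }u\in\mathcal S_l,\qquad \|\Pi_lD_j\|_2\le\eta\ \text{ for }j\ne\pi(l). \tag{6}
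$$
For the reference pair, $\pi(l)=l$ because $\|\Pi_lU_lQ_l\|_2=1>\eta$. So (6) also gives $\|\Pi_l\Pi_h\|_2=\|\Pi_lU_hQ_h\|_2\le\eta$ for $h\ne l$.

**Step 2: project the selected blocks.** Put $E_l=\Pi_lD_{\pi(l)}$. By (6), $E_l$ has range $\mathcal S_l$ and $\|E_l^\dagger\|_2\le1/\sigma$. In particular $E_l^\dagger=E_l^\dagger\Pi_l$. Projection does not increase column norms, and for $h\ne l$,
$$
\|E_l^\dagger E_h\|_2=\|E_l^\dagger\,\Pi_l\Pi_h\,D_{\pi(h)}\|_2\le\eta\sqrt d/\sigma<1.
$$
Hence $E=[E_1,\dots,E_k]\in\mathbb S_D^+$.

For $i\in I_l$, represent $x_i$ by $E_l^\dagger x_i$ in block $l$ of $E$. Since $E_l^\dagger E_l$ is an orthogonal projector, the cost of this representation is
$$
\|E_l^\dagger x_i\|=\Big\|\sum_jE_l^\dagger\Pi_lD_jc_{ij}\Big\|\le\|c_{i\pi(l)}\|+\frac\eta\sigma\sum_{j\ne\pi(l)}\|c_{ij}\|. \tag{7}
$$
This is at most $s_i$. It is strictly less unless $c_{ij}=0$ for all $j\ne\pi(l)$.

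Applying this construction to a minimizer over $\mathbb S_D$ shows that (1) attains the same minimum. Every minimizer of either problem is therefore good. By (7), it represents the points of $I_l$ with block $\pi(l)$ alone.

**Step 3: different subspaces select different blocks.** If $\pi$ were not a permutation at a minimizer, some block would be unused. Setting that block of $D$ to zero leaves a good pair with $\|D\|_F^2\le(k-1)d$. Then (5) gives $1\le(1+\varepsilon)(1-1/k)$, which contradicts $\varepsilon<1/k$. ∎

## F Proof for Proposition 1

Up to column order, $X=U\operatorname{diag}(Z_1,\dots,Z_k)$. Here $U=[U_1,\dots,U_k]$, and the columns of the $Z_l$ are independent uniform unit vectors in $\mathbb R^d$. We have $\mathbb E\|U^\top U-I\|_F^2=k(k-1)d^2/m$. By the law of large numbers, $(d/n_0)Z_lZ_l^\top\to I$. Therefore, in probability,
$$
1\le1+\varepsilon\le\|U\|_2^2\,\max_l\frac d{n_0}\|Z_l\|_2^2\longrightarrow1.
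$$

The finitely many empirical fourth moments of each cluster also converge. Hence the average of $(u^\top z_i)^2(v^\top z_i)^2$ over a cluster converges, uniformly in unit $u,v\in\mathbb R^d$, to
$$
\frac{1+2(u^\top v)^2}{d(d+2)}\ge\frac1{d(d+2)}.
$$
Since $\min\{a,b\}\ge ab$ for $a,b\in[0,1]$, we get $\sigma\ge1/(2kd(d+2))$ with probability tending to one. Together with $\varepsilon\to0$, this gives (2). ∎

## G Proof for Proposition 2

Multiply the data by $\alpha=\sqrt{2/5}$, which does not change the optimal supports. Apply Lemma 1 to $\alpha[2e_1,e_3]$ and $\alpha[2e_2,e_4]$. This gives a dictionary in $\mathbb S_D^+$ that represents every point at cost one.

Take $y_i=x_i/\|x_i\|^2$. Then $YY^\top=5I$, $n=20$ and $\|D\|_F^2\le4$, so the right side of (3) is at most $2F(C)-2$. The minimum is therefore $1$, and the equality case of Lemma 2 holds at every optimum.

For $r=1,2$, row $r$ of $D$ thus has squared norm $4\alpha^2=8/5$ and lies in the one block used by the points $\pm2\alpha e_r$. A block has squared Frobenius norm at most $2<16/5$, so these two blocks are different. ∎
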